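\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PCTL}{\texttt{PCTL}}
\newcommand{\CPCTL}{\texttt{CPCTL}}
\newcommand{\VI}{\textsc{CPCTL-VI}}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathbb P}
\newcommand{\WW}{\mathbin{\mathbf W}}
\newcommand{\GG}{\mathbf G\,}
\newcommand{\XX}{\mathbf X\,}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\last}{last}

\title{Synthesis of Nested Safety Specifications:\\
A Short Proof of Soundness and Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety requirement for an agent in a random environment may have to limit
the risk at later states as well as at the start. Continuing PCTL (CPCTL)
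expresses such requirements by nesting probabilistic operators. Ohlmann,
Hamel-De le Court and Belardinelli gave a value iteration algorithm for CPCTL
synthesis, and showed it to be sound and, under a generalized Slater
assumption, complete. We give a short, self-contained proof of this result.
We cut an arbitrary policy at a finite depth and evaluate the remaining tree
with the Bellman operator. Each counter then falls short of $1$ by at most a
constant times the probability of violating a propositional invariant,
whatever the depth. An elementary comparison lemma turns this inequality into
completeness. No preliminary reduction to finite-memory policies is needed.
\end{abstract}

\section{Introduction}

Controller synthesis asks for a policy under which a Markov decision process
(MDP) meets a given specification. For Probabilistic Computation Tree Logic
(\PCTL) and history-dependent policies, the problem is undecidable in general
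\cite{BBFK}. Ohlmann, Hamel-De le Court and Belardinelli \cite{OHB} isolated
a safety fragment with unrestricted nesting depth, \emph{Continuing \PCTL}
(\CPCTL), and a value iteration algorithm for it, \VI. Their main result has
two parts. Every value that \VI\ computes is achieved by a policy
(\emph{soundness}, \cite[Theorem~3]{OHB}). If the specification can be met
with all thresholds slightly raised, then \VI\ finds a solution in finitely
many iterations (\emph{optimality}, or completeness,
\cite[Theorem~4]{OHB}).

Completeness is the harder part. The policy supplied by the hypothesis may
use infinite memory, whereas $n$ iterations look only $n$ steps ahead.
Cutting the policy at depth $n$ can cause large errors near the cut. These
can push inner formulas below their thresholds, and so spoil the outer ones.

We control all these errors with one inequality. Let $\nu^n_j(\rho)$ be the
value that the cut policy gives to the $j$th path formula at a history
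$\rho$. Let $r_j(\rho)$ be the probability of ever violating the
propositional invariant attached to that formula. Then
\[
 1-\nu^n_j(\rho)\ \le\ c^{-j}\,r_j(\rho),
\]
where $c>0$ depends on neither $n$ nor $\rho$. The limiting error is
therefore at most a constant times the probability that the invariant
\emph{first} fails at some time $\ge k$. This holds for every $k$, so the
limiting error is zero.

\paragraph{Contributions.}
The logic, the algorithm and the theorems are due to \cite{OHB}. What we
contribute is their proofs.
\begin{enumerate}
\item \textbf{A direct proof of completeness:} We treat all finite MDPs, all
\CPCTL\ formulas and all history-dependent randomized policies, under the
hypothesis of \cite{OHB}. We assume no lemma from that paper, and nothing
else beyond elementary probability and compactness.
\item \textbf{Short proofs of soundness and coherence:} Soundness is an
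induction on the number of iterations. The coherence theorem for safe \PCTL\
\cite[Theorem~2]{OHB} is no longer needed, but we recover it in a few lines
from the same comparison lemma.
\end{enumerate}

Sec.~\ref{sec:related} compares our argument with earlier ones.
Secs.~\ref{sec:prelim} and~\ref{sec:cpctl} fix the models and the logic.
Sec.~\ref{sec:local} states the comparison lemma and the coherence theorem,
Sec.~\ref{sec:vi} gives the algorithm and the main theorems, and
Sec.~\ref{sec:concl} concludes. The appendices contain all proofs; the
central one is in Appendix~\ref{app:complete}.

\section{Related Work}\label{sec:related}

\paragraph{Multi-Objective Value Iteration.}
Without nesting, conjunctions of reachability and avoidance constraints can
be solved by linear programming \cite{EKVY}. Iteration on Pareto frontiers
goes back to White \cite{White}, and working with their downward closures is
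standard for multi-objective games \cite{CFKSW}. For a single safety
objective, convergence from below requires the surely safe states to be
computed first; see \cite{HM}.

\paragraph{Truncation and Comparison Arguments.}
Splitting a reachability event at a finite time is the basis of sound value
iteration \cite{QK}. For uncontrolled processes, Tkachev and Abate \cite{TA}
study finite-horizon approximation of invariance and pass error margins
through nested \PCTL\ formulas. Our Lemma~\ref{lem:comparison} is a form of a
classical fact about Markov chains: a nonnegative subharmonic function lying
below a potential vanishes \cite{KSK}. Taking the lower limit of a monotone
scheme and then applying a comparison principle is a pattern familiar from
Barles and Souganidis \cite{BS}.

\paragraph{Continuing \PCTL.}
The only earlier completeness proof for \VI\ that we know of is the original
one \cite[Appendices D.3 and D.4]{OHB}. It first replaces the given policy by
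a finite-memory policy. This uses finite counterexamples to safety formulas
\cite{KSZ}, a continuity estimate in total variation, a repair of nearly safe
policies, and a lexicographic induction on sets of formulas. It then shows
that finite-memory policies are ``non-evaporating'', and proves convergence
for such policies by three nested inductions.

We keep three ideas from that proof: the literal projection, the gap between
sure safety and positive risk, and the switch to a surely safe policy at a
finite depth. The new ingredient is the linear bound above, which lets us
work with the given policy as it is.

\paragraph{Summary.}
Table~\ref{tab:summary} shows what replaces each part of the original proof.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{In \cite{OHB}} & \textbf{Here}\\ \hline
Finite-memory approximation, non-evaporation & Inequality \eqref{eq:key}\\ \hline
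Three nested inductions for convergence & Lemma~\ref{lem:comparison}, once per subformula\\ \hline
Soundness via augmentation, coherence, projection & Induction on $n$\\ \hline
\end{tabular}
\caption{The two proofs compared.}\label{tab:summary}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We recall only what the proofs use; \cite{BK} is a general reference.

\subsection{Stochastic Models}

\paragraph{Markov Chains.}
Our chains are countable and finitely branching, and their states are
labelled by sets of atomic propositions. We write $\Pr_z$ and $\mathbb E_z$
for the law and expectation of the path $\xi_0\xi_1\cdots$ with $\xi_0=z$.
The one-step average of a function $f$ is $Kf(z)=\mathbb E_z[f(\xi_1)]$,
which is a finite sum.

\paragraph{Markov Decision Processes.}
Throughout, $\M$ is a finite labelled MDP, as in the analysis of \VI\ in
\cite{OHB}. It has states $S$, initial state $s_0$, nonempty action sets
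$A(s)$ and transition probabilities $P(t\mid s,a)$. For a distribution
$\delta$ on $A(s)$, put $P(t\mid s,\delta)=\sum_a\delta(a)P(t\mid s,a)$.

\paragraph{Policies.}
A \emph{history} $\rho$ is a nonempty finite word over $S$. Its last state is
$\last(\rho)$, and $|\rho|$ is its number of transitions, so that $|s|=0$ for
$s\in S$. A \emph{policy} $\pi$ assigns to each history a distribution
$\pi(\rho)$ on $A(\last(\rho))$. The induced chain $\M_\pi$ has the histories
as states, labels $\rho$ like $\last(\rho)$, and moves from $\rho$ to
$\rho t$ with probability $P(t\mid\last(\rho),\pi(\rho))$. Its path laws are
written $\Pr^\pi_\rho$.

\subsection{Probabilistic and Temporal Specifications}

State and path formulas of \emph{safe \PCTL} \cite{KSZ} are given by
\[
 \Psi::=\lambda\mid\Psi\wedge\Psi\mid\Psi\vee\Psi\mid\PP_{\ge p}[\phi],
 \qquad \phi::=\XX\Psi\mid\Psi\WW\Psi,
\]
where $\lambda$ is a literal and $p\in[0,1]$. In a Markov chain,
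$z\models\PP_{\ge p}[\phi]$ means $\Pr_z(\phi)\ge p$. A path satisfies
$\XX\alpha$ if $\xi_1\models\alpha$, and $\GG\alpha$ if all its states
satisfy $\alpha$. It satisfies $\alpha\WW\theta$ if it satisfies $\GG\alpha$,
or if some $\xi_k$ satisfies $\theta$ and all earlier states satisfy
$\alpha$. Thus $x(z)=\Pr_z(\alpha\WW\theta)$ obeys
\begin{equation}\label{eq:unfold}
 x(z)=\begin{cases}
 1&\text{if }z\models\theta,\\
 Kx(z)&\text{if }z\models\alpha\text{ and }z\not\models\theta,\\
 0&\text{otherwise.}
 \end{cases}
\end{equation}

\section{Continuing PCTL}\label{sec:cpctl}

\subsection{Definition and Problem Statement}

A \CPCTL\ formula is a conjunction of literals and of formulas
$\PP_{\ge p}[\alpha\WW(\alpha\wedge\beta)]$, where $\alpha$ and $\beta$ are
again \CPCTL\ formulas. We call these its \emph{conjuncts}. Fix a \CPCTL\
formula $\Phi$. The synthesis problem asks for a policy $\pi$ such that
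$s_0\models\Phi$ in $\M_\pi$.

List the probabilistic subformulas of $\Phi$ as
\[
 \Phi_j=\PP_{\ge p_j}[\phi_j],\qquad
 \phi_j=\alpha_j\WW(\alpha_j\wedge\beta_j),\qquad j=1,\dots,m,
\]
inner ones first, so that $\alpha_j$ and $\beta_j$ involve only $\Phi_i$ with
$i<j$. We assume $m\ge1$. For $q\in[0,1]^m$, a superscript $q$ on a
subformula means that each threshold $p_j$ in it is replaced by $q_j$.

\begin{definition}[Generalized Slater assumption \cite{OHB}]
The pair $\M,\Phi$ satisfies (gSA) if there are a vector $q\in[0,1]^m$ with
$q_j>p_j$ for all $j$, and a policy $\pi$, such that $s_0\models\Phi^q$ in
$\M_\pi$.
\end{definition}

\subsection{Structural Properties}

The algorithm is initialized from a propositional invariant attached to each
path formula.

\begin{definition}[Literal projection \cite{OHB}]
The \emph{literal projection} $\ell_j$ of $\alpha_j$ is the conjunction of
the literal conjuncts of $\alpha_j$ and of all $\ell_i$ such that $\Phi_i$ is
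a conjunct of $\alpha_j$ with $p_i>0$. The empty conjunction is true.
\end{definition}

The next two facts also underlie \cite{OHB}, and the second is standard. Both
are proved in Appendix~\ref{app:structure}.

\begin{lemma}[Projection]\label{lem:projection}
Let $z$ be a state of a Markov chain.
\begin{enumerate}
\item[(a)] If $q\ge p$ and $z\models\alpha_j^q$, then $z\models\ell_j$.
\item[(b)] If $\ell_j$ holds at $z$ and at every state reachable from $z$,
then $\Pr_z(\phi_j)=1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gap]\label{lem:gap}
There is $\gamma>0$, depending only on $\M$, with the following property. For
all $X\subseteq S$ and $s\in S$, either some memoryless policy started at $s$
visits only states of $X$, or every policy started at $s$ visits
$S\setminus X$ with probability at least $\gamma$.
\end{lemma}

\section{From Local Inequalities to Global Bounds}\label{sec:local}

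Equation \eqref{eq:unfold} can have many solutions, so one-step inequalities
alone do not suffice to compare two functions. They do suffice when the
difference is bounded by a multiple of an exit probability.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $X$ be a set of states of a Markov chain, and let $r(z)=1-\Pr_z(\GG X)$.
Let $g$ be a real function on the states such that
\begin{enumerate}
\item[(i)] $g\le Cr$ for some constant $C\ge0$;
\item[(ii)] whenever $g(z)>0$, we have $z\in X$ and $g(z)\le Kg(z)$.
\end{enumerate}
Then $g\le0$.
\end{lemma}

A first application is the coherence theorem, which the later sections do not
use. Fix a safe \PCTL\ formula. Attach to each state $z$ of a chain
\emph{valuations} $\mu_\Psi(z)\in\{0,1\}$ for the state subformulas and
\emph{counters} $\nu_\phi(z)\in[0,1]$ for the path subformulas. Following
\cite{OHB}, call them \emph{compatible} if the following hold at every state.
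\begin{itemize}
\item For a literal $\lambda$, $\mu_\lambda=1$ only if $\lambda$ holds. For
$\Psi=\PP_{\ge p}[\phi]$, $\mu_\Psi=1$ only if $\nu_\phi\ge p$. Moreover
$\mu_{\alpha\wedge\beta}\le\min(\mu_\alpha,\mu_\beta)$ and
$\mu_{\alpha\vee\beta}\le\max(\mu_\alpha,\mu_\beta)$.
\item For $\phi=\XX\alpha$, $\nu_\phi\le K\mu_\alpha$. For
$\phi=\alpha\WW\theta$, $\nu_\phi\le\max(\mu_\alpha K\nu_\phi,\mu_\theta)$.
If $\theta=\alpha\wedge\beta$, then $\mu_\alpha\mu_\beta$ may stand in place
of $\mu_\theta$.
\end{itemize}

\begin{theorem}[Coherence]\label{thm:coherence}
For compatible valuations and counters, $\mu_\Psi(z)=1$ implies
$z\models\Psi$, and $\nu_\phi(z)\le\Pr_z(\phi)$.
\end{theorem}

Applied to the reachable part of the chain that a valued policy induces on
the augmented MDP of \cite{OHB}, this is Theorem~2 of that paper. The proofs
for this section are in Appendix~\ref{app:coherence}.

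\section{Value Iteration for \CPCTL\ Synthesis}\label{sec:vi}

\subsection{The Algorithm}

Vectors are ordered coordinatewise. For $s\in S$, $\nu\in[0,1]^m$ and a state
subformula $\Psi$ of $\Phi$, write
\[
 (s,\nu)\vdash\Psi
\]
if $s$ satisfies the literal conjuncts of $\Psi$ and $\nu_i\ge p_i$ for each
conjunct $\Phi_i$ of $\Psi$. In \cite{OHB}, the algorithm stores pairs
$(\mu,\nu)$ in which $\mu$ lists the truth values of this relation. Since
$\mu$ is a nondecreasing function of $\nu$, omitting it changes neither the
order nor the iteration.

\begin{definition}[Bellman update \cite{OHB}]
Let $\delta$ be a distribution on $A(s)$, and let $w=(w^t)_{t\in S}$ be a
family of vectors in $[0,1]^m$. The vector $\nu=F_s(\delta,w)$ is defined,
for $j=1,\dots,m$ in turn, by
\begin{equation}\label{eq:bellman}
 \nu_j=\begin{cases}
 1&\text{if }(s,\nu)\vdash\alpha_j\wedge\beta_j,\\
 \sum_tP(t\mid s,\delta)\,w^t_j
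   &\text{if }(s,\nu)\vdash\alpha_j\text{ and }(s,\nu)\nvdash\beta_j,\\
 0&\text{otherwise.}
 \end{cases}
\end{equation}
The tests involve only $\nu_1,\dots,\nu_{j-1}$.
\end{definition}

\begin{definition}[\VI\ \cite{OHB}]
The set $V_0(s)$ consists of the indicator vectors of the sets
$\{j:\Pr^\pi_s(\GG\ell_j)=1\}$, as $\pi$ ranges over all policies. The set
$V_{n+1}(s)$ consists of the maximal elements of
\[
 \{F_s(\delta,w):\ \delta\text{ a distribution on }A(s),\
 w^t\in V_n(t)\text{ for all }t\}.
\]
The algorithm stops at the first $n$ for which some $\nu\in V_n(s_0)$ has
$(s_0,\nu)\vdash\Phi$.
\end{definition}

Let $D_n(s)$ be the set of vectors of $[0,1]^m$ that lie below some element
of $V_n(s)$. The next lemma says that nothing is lost by keeping only maximal
elements.

\begin{lemma}[Pruning]\label{lem:pruning}
The map $F_s$ is nondecreasing in $w$. If $w^t\in D_n(t)$ for all $t$, then
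$F_s(\delta,w)\in D_{n+1}(s)$.
\end{lemma}

\subsection{Soundness and Optimality}

We can now state the two parts of the main result. They are proved in
Appendix~\ref{app:algorithm}.

\begin{theorem}[Soundness]\label{thm:sound}
For every $\nu\in V_n(s)$ there is a finite-memory policy $\pi$ such that
$\Pr^\pi_s(\phi_j)\ge\nu_j$ for all $j$, and $s\models\Psi$ in $\M_\pi$
whenever $(s,\nu)\vdash\Psi$. For $n$ steps, $\pi$ replays the choices
$(\delta,w)$ that produced $\nu$. It then follows a memoryless policy that
maintains the invariants $\ell_j$ selected by the initial vector it has
reached.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:optimal}
Let $q\in[0,1]^m$ satisfy $q_j>p_j$ for all $j$. Let $\pi$ be a policy,
$s\in S$ and $\varepsilon>0$. For all sufficiently large $n$, there is
$\nu\in V_n(s)$ with
\[
 \nu_j\ \ge\ \Pr\nolimits^\pi_s(\phi_j^q)-\varepsilon\qquad(j=1,\dots,m).
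\]
In particular, under (gSA), for all sufficiently large $n$ some
$\nu\in V_n(s_0)$ has $(s_0,\nu)\vdash\Phi$. Thus $\nu_i\ge p_i$ for every
conjunct $\Phi_i$ of $\Phi$, and \VI\ stops.
\end{theorem}

\begin{example}[The role of slack]\label{ex:slack}
Let $s,t,u$ have labels $\{a\},\{a,b\},\emptyset$ and one action each. From
$s$ the chain moves to $s$ or $t$ with probability $1/2$ each, and from $t$
and $u$ it moves to $u$. Then $s\models\PP_{\ge1}[a\WW(a\wedge b)]$. However,
$V_n(t)=\{1\}$ and $V_n(s)=\{1-2^{1-n}\}$ for $n\ge1$. So (gSA) cannot be
weakened to satisfiability.
\end{example}

\paragraph{Two Details of the Original Formulation.}
First, the initialization in \cite{OHB} is written with the projection of
$\Phi_j$ in place of $\ell_j$. The two agree unless $p_j=0$. In that case the
former is true, and the counter $\nu_j$ starts at $1$ even where $\phi_j$ has
probability $0$. Such a counter is only compared with $0$, so it affects no
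other coordinate. Our proofs cover that reading too:
Theorem~\ref{thm:optimal} is unchanged, since the initial vectors only
increase, and Theorem~\ref{thm:sound} holds with $j$ restricted to $p_j>0$.

Second, the policy described in \cite[Theorem~3]{OHB} turns memoryless as
soon as all counters are $0$ or $1$. Ours does so after $n$ steps, because a
counter can equal $1$ at a state from which its invariant cannot be
maintained, such as $t$ in Example~\ref{ex:slack}.

\section{Conclusions}\label{sec:concl}

We derived the completeness of \VI\ from a linear bound on its counters and a
comparison lemma. The continuing form of the weak until is what makes
$\ell_j$ necessary for $\alpha_j$, in Lemma~\ref{lem:projection}(a). The
Slater assumption keeps the thresholds below $1$, and turns limiting
inequalities into tests that are passed at a finite depth. The existence of a
finite-memory solution under (gSA), an intermediate step in \cite{OHB}, now
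follows from Theorems~\ref{thm:sound} and~\ref{thm:optimal}. Like the
original argument, ours gives no bound on the number of iterations.

\appendix

\section{Comparison and Coherence}\label{app:coherence}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
By (ii), the function $g^+=\max(g,0)$ satisfies $g^+\le\one_X\,Kg^+$. Let
$\tau$ be the first time at which the path is outside $X$. Iterating $k$
times, and then using (i) and the Markov property, we get
\[
 g^+(z)\le\mathbb E_z\big[\one_{\tau\ge k}\,g^+(\xi_k)\big]
 \le C\,\mathbb E_z\big[\one_{\tau\ge k}\,r(\xi_k)\big]
 =C\Pr\nolimits_z(k\le\tau<\infty).
\]
The right side tends to $0$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coherence}]
Use structural induction. Literals, connectives and $\PP_{\ge p}$ are
immediate, and
$\nu_{\XX\alpha}(z)\le K\mu_\alpha(z)\le\Pr_z(\XX\alpha)$. For
$\phi=\alpha\WW\theta$, put $x(z)=\Pr_z(\phi)$ and $g=\nu_\phi-x$. We apply
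Lemma~\ref{lem:comparison} to the set $X$ of states satisfying $\alpha$.
Since $\GG\alpha$ implies $\phi$, we have $g\le1-x\le r$.

Suppose $g(z)>0$. Then $x(z)<1$, so $z\not\models\theta$. By induction, the
second entry of the maximum in the compatibility condition is $0$. Thus
$0<\nu_\phi(z)\le\mu_\alpha(z)K\nu_\phi(z)$, which gives $z\in X$ by
induction. Now $x(z)=Kx(z)$ by \eqref{eq:unfold}, so $g(z)\le Kg(z)$. The
lemma yields $g\le0$.
\end{proof}

\section{Proofs of the Structural Properties}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:projection}]
Both parts are by induction on $j$.

(a) The literal conjuncts of $\alpha_j$ hold at $z$. If $\Phi_i$ is a
conjunct of $\alpha_j$ with $p_i>0$, then $\Pr_z(\phi_i^q)\ge q_i>0$. Every
path satisfying $\phi_i^q=\alpha_i^q\WW(\alpha_i^q\wedge\beta_i^q)$ starts in
a state satisfying $\alpha_i^q$. Hence $z\models\alpha_i^q$, and
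$z\models\ell_i$ by induction.

(b) At $z$ and at each state reachable from it, the literal conjuncts of
$\alpha_j$ hold. So do its conjuncts $\Phi_i$: trivially if $p_i=0$, and
otherwise by induction, since $\ell_j$ implies $\ell_i$. Hence
$\GG\alpha_j$, and with it $\phi_j$, has probability $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $d$ be the least positive transition probability, and let
$\gamma=d^{|S|}$. Put $U_0=S\setminus X$. Obtain $U_{k+1}$ by adding to $U_k$
the states at which every action enters $U_k$ with positive probability. By
induction on $k$, every policy started in $U_k$ visits $U_0$ with probability
at least $d^k$. The sequence is constant from $U=U_{|S|}$ on. If $s\in U$,
the second alternative holds. Each state outside $U$ lies in $X$ and has an
action that surely avoids $U$. For $s\notin U$, these actions give the first
alternative.
\end{proof}

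\section{The Algorithm \VI}\label{app:algorithm}

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:pruning}]
Rewrite \eqref{eq:bellman} as
\[
 \nu_j=\one_{(s,\nu)\vdash\alpha_j}\cdot
 \max\Big(\one_{(s,\nu)\vdash\beta_j},\ \sum_tP(t\mid s,\delta)\,w^t_j\Big).
\]
The tests on $\nu$ have the form $\nu_i\ge p_i$ with $i<j$. By induction on
$j$, each $\nu_j$ is therefore nondecreasing in $w$ and upper semicontinuous
in $(\delta,w)$.

The sets $D_0(t)$ are compact, since the $V_0(t)$ are finite. Suppose that
all $D_n(t)$ are compact. By upper semicontinuity, the set
\[
 Y=\{y\in[0,1]^m:\ y\le F_s(\delta,w)\text{ for some }\delta
 \text{ and some }w\in\textstyle\prod_tD_n(t)\}
\]
is a projection of a compact set, and so is compact. Each $y\in Y$ thus lies
below a maximal element of $Y$: maximize the coordinate sum over the points
of $Y$ above $y$. By monotonicity, a maximal element of $Y$ has the form
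$F_s(\delta,w)$ with $w\in\prod_tV_n(t)$, so it belongs to $V_{n+1}(s)$.
Hence $Y\subseteq D_{n+1}(s)$, and the reverse inclusion is clear. This
proves the claim for $n$, and also the compactness of $D_{n+1}(s)$ needed to
continue.
\end{proof}

\subsection{Proof of Soundness}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Put $y^\pi(s)=(\Pr^\pi_s(\phi_j))_{j\le m}$. Then $s\models\Psi$ in $\M_\pi$
exactly when $(s,y^\pi(s))\vdash\Psi$. So it suffices to obtain
$y^\pi(s)\ge\nu$, which we do by induction on $n$.

If $\nu\in V_0(s)$, some policy almost surely maintains all $\ell_j$ with
$\nu_j=1$. By Lemma~\ref{lem:gap}, a memoryless policy maintains them surely,
and Lemma~\ref{lem:projection}(b) applies.

Now let $\nu=F_s(\delta,w)$ with $w^t\in V_n(t)$, and let $\pi^t$ be the
policy for $w^t$. Let $\pi$ play $\delta$ at $s$ and then run $\pi^t$ from
the state $t$ that is reached. Comparing \eqref{eq:unfold} with
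\eqref{eq:bellman}, and using monotonicity, gives
\[
 y^\pi(s)=F_s\big(\delta,(y^{\pi^t}(t))_{t\in S}\big)\ge F_s(\delta,w)=\nu.
 \qedhere
\]
\end{proof}

\subsection{Proof of Completeness}\label{app:complete}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
We work in the chain $\M_\pi$. With $\gamma$ from Lemma~\ref{lem:gap}, put
\[
 x_j(\rho)=\Pr\nolimits^\pi_\rho(\phi_j^q),\qquad
 r_j(\rho)=1-\Pr\nolimits^\pi_\rho(\GG\ell_j),\qquad
 c=\min\{\gamma/m,\,1-p_1,\dots,1-p_m\}.
\]
Since $0\le p_j<q_j\le1$, we have $0<c\le1$.

\medskip\noindent\textbf{Step 1: Cutting the policy at depth $n$.}
Define vectors $\nu^n(\rho)$ for $|\rho|\le n$, starting from the leaves:
\begin{align*}
 \nu^n_j(\rho)&=\one_{r_j(\rho)<c}&&\text{if }|\rho|=n,\\
 \nu^n(\rho)&=F_{\last(\rho)}\big(\pi(\rho),(\nu^n(\rho t))_{t\in S}\big)
   &&\text{if }|\rho|<n.
\end{align*}
Let $|\rho|=n$ and $J=\{j:r_j(\rho)<c\}$. By the union bound, the
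continuation of $\pi$ from $\rho$ violates $\GG\bigwedge_{j\in J}\ell_j$ with
probability less than $mc\le\gamma$. By Lemma~\ref{lem:gap}, some policy
started at $\last(\rho)$ maintains all these invariants surely. Hence
$\nu^n(\rho)\in D_0(\last(\rho))$. Applying Lemma~\ref{lem:pruning} level by
level gives
\begin{equation}\label{eq:member}
 \nu^n(s)\in D_n(s).
\end{equation}

\medskip\noindent\textbf{Step 2: A bound independent of the depth.}
We claim that
\begin{equation}\label{eq:key}
 1-\nu^n_j(\rho)\le c^{-j}\,r_j(\rho)\qquad\text{whenever }|\rho|\le n.
\end{equation}
Use induction on $j$ and, for fixed $j$, downward induction on $|\rho|$. We
may assume $r_j(\rho)<c^j$, since otherwise the right side is at least $1$.
If $|\rho|=n$, then $\nu^n_j(\rho)=1$ and we are done.

Let $|\rho|<n$. As $r_j(\rho)<1$, we have $\rho\models\ell_j$. So
$r_j(\rho)=Kr_j(\rho)$, and the literal conjuncts of $\alpha_j$ hold at
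$\rho$. If $\Phi_i$ is a conjunct of $\alpha_j$ with $p_i>0$, then $i<j$, and
$r_i\le r_j$ because $\ell_j$ implies $\ell_i$. By induction,
\[
 1-\nu^n_i(\rho)\le c^{-i}\,r_j(\rho)<c^{j-i}\le c\le1-p_i.
\]
Thus $(\last(\rho),\nu^n(\rho))\vdash\alpha_j$. By \eqref{eq:bellman} and the
downward induction,
\[
 1-\nu^n_j(\rho)\le K(1-\nu^n_j)(\rho)\le c^{-j}Kr_j(\rho)=c^{-j}\,r_j(\rho).
\]

\medskip\noindent\textbf{Step 3: Passing to the limit.}
Let $f_j(\rho)=\liminf_{n\to\infty}\nu^n_j(\rho)$. We prove $f_j\ge x_j$ by
induction on $j$. We apply Lemma~\ref{lem:comparison} to $g=x_j-f_j$ and the
set $X$ of histories satisfying $\ell_j$. Condition (i) holds because
$g\le1-f_j\le c^{-j}r_j$ by \eqref{eq:key}.

For (ii), note first that for $\Psi\in\{\alpha_j,\beta_j\}$ and each fixed
$\rho$,
\begin{equation}\label{eq:eventually}
 \rho\models\Psi^q\quad\Longrightarrow\quad
 (\last(\rho),\nu^n(\rho))\vdash\Psi\ \text{ for all large }n.
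\end{equation}
Indeed, each conjunct $\Phi_i$ of $\Psi$ has $i<j$, so
$f_i(\rho)\ge x_i(\rho)\ge q_i>p_i$.

Suppose $g(\rho)>0$. Then $x_j(\rho)>0$, so $\rho\models\alpha_j^q$, and
$\rho\in X$ by Lemma~\ref{lem:projection}(a). Also
$\rho\not\models\beta_j^q$, for otherwise \eqref{eq:eventually} and
\eqref{eq:bellman} would give $f_j(\rho)=1$. Hence $x_j(\rho)=Kx_j(\rho)$ by
\eqref{eq:unfold}. By \eqref{eq:eventually} and \eqref{eq:bellman},
$\nu^n_j(\rho)\ge K\nu^n_j(\rho)$ for all large $n$. Since $K$ is a finite
average, $f_j(\rho)\ge Kf_j(\rho)$. So $g(\rho)\le Kg(\rho)$, which is (ii).
The lemma gives $f_j\ge x_j$.

\medskip
For all large $n$ we now have $\nu^n_j(s)\ge x_j(s)-\varepsilon$ for every
$j$. By \eqref{eq:member}, some $\nu\in V_n(s)$ lies above $\nu^n(s)$, which
proves the first assertion. Under (gSA), apply it to the given $q$ and $\pi$,
with $s=s_0$ and $\varepsilon=\min_j(q_j-p_j)$. The literal conjuncts of
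$\Phi$ hold at $s_0$, and each conjunct $\Phi_i$ has
$\nu_i\ge q_i-\varepsilon\ge p_i$. Hence $(s_0,\nu)\vdash\Phi$.
\end{proof}

\end{document}
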